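# Estimating the $k$-Means Cost for All $k$ from Linearly Many Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal $k$-Means cost tells us how many clusters a data set has and whether a given seeding is good. It is usually estimated by computing a clustering. In a general metric space this takes $\Omega(k^2)$ distance evaluations, even if a small additive error $\epsilon\operatorname{Var}(\mathcal X)$ is allowed. We show that the cost can be estimated quadratically faster. Our starting point is a formula: in every metric space and for every $k$, the optimal cost is within an absolute constant factor of an expression in which each point contributes only its own nearest-neighbor distances. As a consequence, $\mathcal O(1/\epsilon^2)$ sampled rows of the distance matrix determine the cost for *all* $k$ at once, with constant probability, up to a constant factor and an additive $\epsilon\operatorname{Var}(\mathcal X)$. For a single $k$, one pass and $\tilde{\mathcal O}(k/\epsilon^2)$ further evaluations suffice. Neither result needs assumptions on the data. For small $\epsilon\ge 2/\sqrt k$, both bounds are optimal among algorithms that see only distances, the second up to factors of $\log(1/\epsilon)$.

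## 1 Introduction

Bachem et al. (2016b) showed that $k$-Means can be seeded after a single pass through the data. Their algorithm AFK-MC$^2$ builds a proposal distribution and then runs $k-1$ short Markov chains. It uses $\mathcal O(n+\frac{k^2}{\epsilon}\log\frac k\epsilon)$ distance evaluations and matches the guarantee of k-means++ (Arthur & Vassilvitskii, 2007) up to an additive $\epsilon\operatorname{Var}(\mathcal X)$.

The meaning of this guarantee depends on an unknown number. The additive term is harmless only if $\epsilon$ is about $1/\beta(\mathcal X)$ or smaller, where $\beta(\mathcal X)$ is the variance divided by the optimal cost. Bachem et al. name the difficulty of computing $\beta(\mathcal X)$ as one motivation for their work. The optimal cost is also needed to judge a seeding, and choosing $k$ requires it for many values of $k$.

The obvious way to learn the cost is to cluster. But finding $k$ good centers takes $\Omega(k^2)$ distance evaluations, so the full curve of cost against $k$ takes $\Omega(n^2)$ by this route. We ask whether the cost can be learned without finding centers, and we show that it can.

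**Our contributions.** For arbitrary data in an arbitrary metric space, we

(1) characterize the optimal cost with exactly $k$ centers, up to an absolute constant factor, by nearest-neighbor distances (Theorem 1),

(2) estimate it for all $k$, up to a constant factor and $\epsilon\operatorname{Var}(\mathcal X)$, with $\mathcal O(n/\epsilon^2)$ evaluations, in three passes that store $\mathcal O(1/\epsilon^2)$ points (Theorem 2 and Corollary 1),

(3) obtain the same type of estimate for one $k$ with a main loop that is linear in $k$ (Theorem 3),

(4) replace the additive error by a factor $1+\epsilon$ in $k$, using $n/\epsilon^2$ evaluations times a polylogarithm of $n$, $1/\epsilon$ and the aspect ratio (Theorem 4), and

(5) prove lower bounds in the distance model which show that these bounds are nearly optimal and that finding centers is quadratically harder (Theorem 5).

Our algorithms are randomized and return numbers, not centers. The constant factors that we prove are large, and we report no experiments.

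## 2 Background and related work

Let $\mathcal X$ be a multiset of $n$ points in a metric space with distance $\mathrm d$, for example $\mathbb R^d$. The cost of a set of centers $C$ is $\phi_C=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$. Let $\mathrm{OPT}_k$ be the least cost of at most $k$ centers in the ambient space. (If the infimum is not attained, use nearly optimal centers below.) We write $\operatorname{Var}=\operatorname{Var}(\mathcal X)=\mathrm{OPT}_1$ and $\beta(\mathcal X)=\operatorname{Var}/\mathrm{OPT}_k$.

For a nonempty $S\subseteq\mathcal X$, let $\delta(x,S)=\frac1{|S|}\sum_{y\in S}\mathrm d(x,y)^2$. For every point $c$, the triangle inequality gives

$$\sum_{x\in S}\delta(x,S)\le 4\sum_{x\in S}\mathrm d(x,c)^2. \tag{1}$$

**The proposal of AFK-MC$^2$.** Pick $c_1\in\mathcal X$ uniformly at random and set

$$\Phi=\sum_{x\in\mathcal X}\mathrm d(x,c_1)^2,\qquad q(x)=\frac{\mathrm d(x,c_1)^2}{2\Phi}+\frac1{2n}. \tag{2}$$

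This takes one pass. We have $\Phi\ge\operatorname{Var}$, and $\mathbb E[\Phi]\le4\operatorname{Var}$ by (1). We assume $\Phi>0$, since otherwise all costs are zero.

**Facility location radii.** For a price $f\ge0$, define

$$r_x(f)=\min_{\emptyset\ne S\subseteq\mathcal X}\Big(\frac f{|S|}+\delta(x,S)\Big),\qquad R(f)=\sum_{x\in\mathcal X}r_x(f). \tag{3}$$

The function $r_x$ depends only on the distances from $x$. It is concave and nondecreasing, and $f/n\le r_x(f)\le f$. For $f>0$, its value is the unique solution of

$$\sum_{y\in\mathcal X}\big(r_x(f)-\mathrm d(x,y)^2\big)^+=f. \tag{4}$$

This is the radius of Mettu & Plaxton (2003), for squared distances.

**Estimating facility location.** The closest earlier work is by Bădoiu et al. (2005). They show that the sum of the radii approximates the uniform facility location cost within a constant factor, and they estimate it in time $\mathcal O(n\log^2n)$. Czumaj et al. (2022) obtain a two-pass streaming estimate in Euclidean space.

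Such estimates do not determine $\mathrm{OPT}_k$. Consider data spread evenly over $k$ equidistant locations, or over $1.01k$ of them. The facility location costs are nearly equal at every price. Yet $\mathrm{OPT}_k$ is zero in the first case and about $\operatorname{Var}/100$ in the second. Bădoiu et al. also prove that a purely multiplicative estimate of the $n/2$-median cost needs $\Omega(n^2)$ evaluations, so some slack is necessary.

**Other related work.** Our proof of Theorem 1 uses the greedy order of Mettu & Plaxton (2003) and the Lagrangian relaxation and rounding of Jain & Vazirani (2001). Algorithms that combine such radii with Lagrangian relaxation appear in Archer et al. (2003) and Cohen-Addad et al. (2025). Counting clusters by summing reciprocal sizes is the idea behind the component estimator of Chazelle et al. (2005).

Faster methods for *finding* centers include rejection sampling (Cohen-Addad et al., 2020; Shah et al., 2025) and lightweight coresets (Bachem et al., 2018). In general metrics, a constant-factor solution needs $\Omega(nk)$ evaluations (Mettu & Plaxton, 2004). In Euclidean space, Jiang et al. (2025) find an $\mathcal O(c)$-approximation in time about $n^{1+1/c}$. On a coreset this gives a main loop of about $k^{1+1/c}$. To our knowledge, no earlier estimate of $\mathrm{OPT}_k$ with our accuracy has a main loop linear in $k$, or memory independent of $k$, in general metrics or in high dimension.

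## 3 Estimating the cost without clustering

In a partition of $\mathcal X$ into $k$ clusters, let $m_x$ be the size of the cluster of $x$. Then $\sum_x1/m_x=k$. We keep this one constraint and drop all other consistency between the points.

**A formula for the cost.** Let $\delta_x(m)$ be the mean squared distance from $x$ to its $m$ nearest points in $\mathcal X$, counting $x$ itself. Define

$$U_k=\min\Big\{\sum_{x}\delta_x(m_x)\;:\;m_x\in\{1,\dots,n\},\ \sum_x\frac1{m_x}\le k\Big\},\qquad V_k=\sup_{f\ge0}\big(R(f)-fk\big).$$

Since $r_x(f)=\min_m(f/m+\delta_x(m))$, the quantity $V_k$ is the Lagrangian dual of $U_k$.

**Theorem 1.** *For every finite multiset $\mathcal X$ in a metric space and every $1\le k\le n$,*

$$\tfrac1{500}\,\mathrm{OPT}_k\;\le\;V_k\;\le\;U_k\;\le\;4\,\mathrm{OPT}_k .$$

The theorem has no additive error and no slack in $k$. The sorted rows of the distance matrix therefore determine the optimal cost up to a constant, although sorting discards which point is near which.

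**Algorithm.** Because $R(f)$ is a sum over points, it can be estimated by sampling rows. Algorithm 1 does so with the proposal (2).

---
**Algorithm 1** Cost curve

**Require:** data set $\mathcal X$, number of probes $M$

1. Sample $c_1$ and compute $\Phi$ and $q$ as in (2).
2. Sample probes $x_1,\dots,x_M$ independently from $q$.
3. Compute the distances from every probe to all points of $\mathcal X$.
4. Set $\hat R(f)=\frac1M\sum_{i}r_{x_i}(f)/q(x_i)$.
5. **return** $v_k=\max_{0\le f\le4\Phi}\big(\hat R(f)-fk\big)$ for $k=2,\dots,n$.

---

**Theorem 2.** *Algorithm 1 uses at most $(M+1)n$ distance evaluations, and*

$$\mathbb E\Big[\max_{2\le k\le n}|v_k-V_k|\Big]\le\frac{61}{\sqrt M}\operatorname{Var}.$$

The whole curve thus takes as many evaluations as $\mathcal O(1/\epsilon^2)$ steps of k-means++. The remaining value $\mathrm{OPT}_1$ is estimated by $\Phi$. The rows need not be stored.

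**Corollary 1.** *Let $\epsilon\in(0,\frac12]$. There is a three-pass algorithm that stores $\mathcal O(\epsilon^{-2})$ points and $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ numbers. With probability at least $3/4$, this summary determines values $v'_k$ such that*

$$\tfrac1{500}\mathrm{OPT}_k-\epsilon\operatorname{Var}\le v'_k\le8\,\mathrm{OPT}_k+\epsilon\operatorname{Var}\qquad\text{for all }2\le k\le n.$$

*In $\mathbb R^d$ the running time is $\mathcal O(\epsilon^{-2}n(d+\log\frac1\epsilon))$.*

**Replacing rows by short chains.** For a single $k$, a probe need not see all the data. It can draw proposals until one lands nearby and use the waiting time to estimate $1/m_x$. This gives a main loop that is independent of $n$, as in AFK-MC$^2$, with $k$ in place of $k^2$.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Given $2\le k\le n$ and $\epsilon\in(0,\frac12]$, the pass (2) and $\mathcal O(k\epsilon^{-2}\log^4\frac1\epsilon)$ further distance evaluations yield a number $v$ that, with probability at least $3/4$, satisfies*

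$$\mathrm{OPT}_k/K-\epsilon\operatorname{Var}\le v\le K\cdot\mathrm{OPT}_k+\epsilon\operatorname{Var}. \tag{5}$$

Comparing $v$ with $\epsilon\Phi$ then tests, up to a constant factor, whether $\beta(\mathcal X)$ exceeds $1/\epsilon$.

If $\beta(\mathcal X)$ is very large, an additive guarantee says little. The same chains give a multiplicative one.

**Theorem 4.** *Let $\epsilon\in(0,\frac12]$, and suppose that all nonzero distances in $\mathcal X$ lie in a known interval $[1,\Delta]$. An expected $\mathcal O(n\epsilon^{-2}\log^4\frac{n\Delta}\epsilon)$ distance evaluations yield numbers $v_1,\dots,v_n$ such that, with probability at least $3/4$, for all $k$,*

$$\mathrm{OPT}_{\lceil(1+\epsilon)k\rceil}/K\le v_k\le K\cdot\mathrm{OPT}_k, \tag{6}$$

*where $K$ is an absolute constant.*

### 3.1 Proof sketch for Theorem 1

Full proofs are in Sections A to D. The upper bound follows by choosing the $m_x$ from an optimal partition. The lower bound rests on the following lemma.

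**Lemma 1.** *For every $f>0$ there is a nonempty $F\subseteq\mathcal X$ with $f|F|+\phi_F/100\le R(f)$.*

The coefficient of $f|F|$ must be exactly one, because $fk$ is subtracted afterwards. We therefore need to give every center a private set of points whose radii pay the full price $f$, with enough left over to pay a fraction of their own cost.

If $b$ has the smallest radius in its own ball, then (4) shows that this ball is such a set. We select well-separated leaders and look for the point $b$ of smallest radius around each leader. Either $b$ is close to the leader and is such a local minimum, or the balls of $b$ and of the leader are disjoint. In the second case the two balls together pay for one center.

### 3.2 Extension to other clustering problems

For $0<z\le2$, the function $\mathrm d^{z/2}$ is a metric. All our upper bounds therefore hold for the objective $\sum_x\mathrm d(x,C)^z$, including $k$-Median, with $\operatorname{Var}$ read as the optimal cost of one center. They also hold for kernel $k$-Means, where Algorithm 1 reads $\mathcal O(Mn)$ entries of the kernel matrix.

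## 4 Lower bounds

In this section an algorithm accesses the data only by evaluating distances between data points. It may be adaptive and randomized, and it must succeed with probability $3/4$ on every input.

**Theorem 5.** *Let $K\ge1$, let $k$ be a multiple of $3$ and let $n$ be a multiple of $4k/3$. The following bounds on the worst-case expected number of evaluations hold already for Euclidean data.*

*(i) If $2/\sqrt k\le\epsilon\le1/(300K)$, then achieving (5) or (6) takes $\Omega(k/(K\epsilon)^2)$ evaluations.*

*(ii) Finding $k$ data points $C$ with $\phi_C\le K\cdot\mathrm{OPT}_k+\operatorname{Var}/30$ takes $\Omega(k^2)$ evaluations.*

In this range of $\epsilon$, part (i) with $n=4k/3$ shows that the $\mathcal O(n/\epsilon^2)$ evaluations of Theorem 2 are optimal. It also shows that Theorem 4 and the main loop of Theorem 3 are optimal up to their logarithmic factors. Part (ii) is in the spirit of the known $\Omega(nk)$ bounds. We include it because it separates estimating from finding under the same kind of guarantee.

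## 5 Conclusion

Up to a constant factor, the optimal $k$-Means cost is determined by the nearest-neighbor distances of individual points. With the additive error of AFK-MC$^2$ and a small fixed $\epsilon$, a constant number of points drawn from its proposal reveal the cost for every $k$. After one pass, estimating the cost takes a number of evaluations linear in $k$, while finding centers takes a quadratic number. The best constant in Theorem 1 remains open.

## A Proof of Theorem 1

*Proof of Lemma 1.* Write $r_x=r_x(f)$, $\rho_x=\sqrt{r_x}$ and $B(x)=\{y\in\mathcal X:\mathrm d(x,y)<\rho_x\}$. By (4),

$$\sum_{y\in B(x)}\big(r_x-\mathrm d(x,y)^2\big)=f. \tag{7}$$

Process the points in nondecreasing order of $\rho$. Declare $x$ a *leader* if all earlier leaders are at distance more than $8\rho_x$ from it. Then:

- every point $y$ has a leader $a'$ with $\rho_{a'}\le\rho_y$ and $\mathrm d(y,a')\le8\rho_y$;
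- distinct leaders $a,a'$ satisfy $\mathrm d(a,a')>8\max(\rho_a,\rho_{a'})$.

In particular, the closed balls of radius $4\rho_a$ around the leaders are disjoint. Moreover, for every leader $a$ and every point $y$,

$$\rho_y\ge\rho_a-\mathrm d(y,a)/8. \tag{8}$$

Indeed, let $a'$ be the leader of $y$. If $a'=a$, then $\rho_y\ge\rho_a$. Otherwise $8\rho_y\ge\mathrm d(y,a')>8\rho_a-\mathrm d(y,a)$.

For each leader $a$ we now choose a center $c_a$ within distance $2\rho_a$ of $a$, and a set $S_a$ within distance $4\rho_a$ of $a$, such that

$$\sum_{y\in S_a}r_y\ge f+\frac1{100}\sum_{y\in S_a}\mathrm d(y,c_a)^2. \tag{9}$$

Let $b$ minimize $\rho$ among the points at distance at most $3\rho_a$ from $a$. Then $\rho_b\le\rho_a$.

*Case 1: $\mathrm d(a,b)\le2\rho_a$.* Take $c_a=b$ and $S_a=B(b)$. Every $y\in B(b)$ is within $3\rho_a$ of $a$, so $r_y\ge r_b$. By (7), $\sum_{y\in B(b)}r_y\ge f+\sum_{y\in B(b)}\mathrm d(y,b)^2$.

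*Case 2: $\mathrm d(a,b)>2\rho_a$.* The sets $B(a)$ and $B(b)$ are disjoint. Take $c_a=a$ and $S_a=B(a)\cup B(b)$.

For $y\in B(a)$, put $s=\mathrm d(y,a)$. By (8) and $\rho_as/4\le r_a/16+s^2/4$,

$$r_y\ge r_a-\rho_as/4\ge\tfrac{15}{16}(r_a-s^2)+\tfrac{11}{16}s^2 .$$

For $y\in B(b)$ we have $\mathrm d(y,a)\le4\rho_a$, so (8) gives

$$r_y\ge\tfrac14r_a\ge\tfrac1{16}r_b+\tfrac3{256}\mathrm d(y,a)^2 .$$

Sum both bounds. By (7), the terms $r_a-s^2$ add up to $f$, and $|B(b)|\,r_b\ge f$. Since $3/256>1/100$, this proves (9).

Let $F$ be the set of all $c_a$. Every point $y$ has $\mathrm d(y,F)\le8\rho_y+2\rho_y$, so $r_y\ge\mathrm d(y,F)^2/100$. Use this for the points outside all $S_a$, and use (9) for the disjoint sets $S_a$. The sum is the claim. $\square$

*Proof of Theorem 1.* For any feasible $(m_x)$, we have $R(f)\le\sum_x(f/m_x+\delta_x(m_x))\le fk+\sum_x\delta_x(m_x)$. Hence $V_k\le U_k$.

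Next take an optimal partition. Let $S(x)$ be the cluster of $x$ and put $m_x=|S(x)|$. This choice is feasible and $\delta_x(m_x)\le\delta(x,S(x))$. By (1), $U_k\le4\,\mathrm{OPT}_k$.

For the first inequality, let $g(j)$ be the least cost of $j$ centers from $\mathcal X$. Let $\check g$ be the lower convex envelope of $g$ on $[1,n]$. As $g$ is nonincreasing, there is an $f\ge0$ such that

$$\check g(k)\le g(j)+100f(j-k)\quad\text{for all }j.$$

If $f=0$, then $\check g(k)\le g(n)=0$. Otherwise take $j=|F|$ with $F$ from Lemma 1, which gives $\check g(k)\le100(R(f)-fk)$. In both cases $\check g(k)\le100V_k$.

It remains to show $g(k)\le5\check g(k)$, for which we use the rounding of Jain & Vazirani (2001). If $g(k)\neq\check g(k)$, there are sets $F_1,F_2$ of sizes $k_1<k<k_2$ and a $t\in(0,1)$ with

$$k=tk_1+(1-t)k_2,\qquad\check g(k)=t\phi_{F_1}+(1-t)\phi_{F_2}.$$

If $t\ge4/9$, then $g(k)\le\phi_{F_1}\le\frac94\check g(k)$.

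Otherwise choose $k_1$ points of $F_2$ that include a nearest neighbor in $F_2$ of each point of $F_1$. Add a uniformly random $(k-k_1)$-subset of the rest of $F_2$. Fix $x$ and let $d_i=\mathrm d(x,F_i)$. The point of $F_2$ nearest to $x$ is chosen with probability at least $1-t$, and some chosen point is always within $2d_1+d_2$ of $x$. The expected cost of $x$ is thus at most

$$(1-t)d_2^2+t(2d_1+d_2)^2\le(1-t)d_2^2+5t(d_1^2+d_2^2)\le5\big(td_1^2+(1-t)d_2^2\big),$$

where the last step uses $t\le4/9$. Summing over $x$ gives $\mathrm{OPT}_k\le g(k)\le5\check g(k)\le500V_k$. $\square$

## B Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *For $k\ge2$, the supremum defining $V_k$ is attained in $[0,4\Phi]$. For all $f$ in this interval and all $x$, $r_x(f)\le12\Phi q(x)$.*

*Proof.* Taking $S=\mathcal X$ in (3) gives $r_x(f)\le f/n+2\,\mathrm d(x,c_1)^2+2\Phi/n$. Hence $R(f)-fk\le4\Phi-f$, which is negative for $f>4\Phi$, while $R(0)=0$. For $f\le4\Phi$, the bound on $r_x(f)$ is at most $2\,\mathrm d(x,c_1)^2+6\Phi/n\le12\Phi q(x)$. $\square$

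*Proof of Theorem 2.* Condition on $c_1$. By Lemma 2, $A_x(f)=r_x(f)/(12\Phi q(x))$ is a continuous nondecreasing map from $[0,4\Phi]$ to $[0,1]$. Extend it to a distribution function on $\mathbb R$.

Given the probes, draw independent variables $Z_i$ with distribution functions $A_{x_i}$. Unconditionally, the $Z_i$ are i.i.d. with a distribution function $A$ that equals $R/(12\Phi)$ on $[0,4\Phi]$. Let $\hat A$ be their empirical distribution function. The inequality of Massart (1990) states that $\Pr[\sup|\hat A-A|>s]\le2e^{-2Ms^2}$. Integrating gives $\mathbb E\sup|\hat A-A|\le\sqrt{\pi/(2M)}$.

On $[0,4\Phi]$, the conditional expectation of $\hat A$ given the probes is $\hat R/(12\Phi)$. By Jensen's inequality,

$$\mathbb E\sup_{0\le f\le4\Phi}|\hat R(f)-R(f)|\le12\Phi\sqrt{\pi/(2M)} .$$

By Lemma 2, this supremum bounds $|v_k-V_k|$ for every $k\ge2$. Finally, $\mathbb E[\Phi]\le4\operatorname{Var}$ and $48\sqrt{\pi/2}<61$. $\square$

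*Proof of Corollary 1.* The first pass finds $n$ and $c_1$. The second finds $\Phi$ and the probes. Each probe uses, according to a fair coin, uniform reservoir sampling or reservoir sampling with weights $\mathrm d(x,c_1)^2$.

In the third pass, a probe $x$ ignores squared distances above $L_x=12\Phi q(x)$. It rounds the others up to the next value in $\{2^{-j}L_x:0\le j\le\lceil\log_2M\rceil\}$ and keeps one counter per value. Define $r'_x$ by (3) with the retained points and rounded values, and define $v'_k$ from $r'$ as in Algorithm 1.

Rounding turns a value $s$ into at most $2s+L_x/M$. By (4) and Lemma 2, for $f\le4\Phi$ some optimal set for $r_x(f/2)$ contains no ignored point. Hence

$$r_x(f)\le r'_x(f)\le2r_x(f/2)+L_x/M,$$

and so $v_k\le v'_k\le2v_k+12\Phi/M$. Theorems 1 and 2 and Markov's inequality give the guarantee with $M=\mathcal O(\epsilon^{-2})$.

Each pair of a probe and a point takes time $\mathcal O(d+\log M)$. All $v'_k$ are obtained by sorting the breakpoints of the piecewise linear functions $r'_{x_i}$ and sweeping through them once. $\square$

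## C Proofs of Theorems 3 and 4

**Single chain.** Fix a probe $x$, a price $f>0$, a cap $T>0$ and a rate $p>0$. A *draw* is an independent experiment that uses one distance evaluation, returns each $y$ with $\mathrm d(x,y)^2\le T$ with probability exactly $p$, and otherwise returns nothing. We charge $\lambda=fp$ per draw. This views the radius as the reservation value of a search problem (Weitzman, 1979).

---
**Algorithm 2** Chain for one probe, with an integer parameter $\ell$

1. For $j=0,1,2,\dots$, let $s_j=2^j\lambda/16$.
   - If $s_j>T$, set $\sigma=T$ and **return** $W=T$.
   - Otherwise make $2^j\ell$ draws. If at least $\ell$ of them return a point with $\mathrm d(x,y)^2\le s_j$, set $\sigma=s_j$ and go to step 2.
2. Make up to $2^{j+2}\ell$ new draws. If draw number $\tau$ is the first to return a point $y$ with $\mathrm d(x,y)^2\le\sigma$, **return** $W=\mathrm d(x,y)^2+\lambda\tau$. If none does, **return** $W=2^{j+2}\ell\lambda$.

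---

**Lemma 3.** *Let $\eta\in(0,\frac12]$ and $\bar r=\min(r_x(f),T)$. For a suitable $\ell=\mathcal O(\log\frac1\eta)$, we have $0\le W\le65\ell T$ and, for every nonempty $S\subseteq\mathcal X$,*

$$\bar r-\eta T\le\mathbb E[W]\le f/|S|+260\,\delta(x,S)+\eta T .$$

*The number of draws is always $\mathcal O(\ell(1+T/\lambda))$, and it is $\mathcal O(\ell(1+(\bar r+\eta T)/\lambda))$ in expectation.*

*Proof.* We always have $\sigma\le T$ and $W\le65\ell\sigma$, and the number of draws is $\mathcal O(\ell(1+\sigma/\lambda))$.

*The threshold.* Let $\nu(s)$ be the number of points with $\mathrm d(x,y)^2\le s$. The count in round $j$ is binomial with mean $\mu_j=16\ell s_j\nu(s_j)/f$, and $\mu_{j+1}\ge2\mu_j$.

The count reaches $\ell$ with probability at most $(e\mu_j/\ell)^\ell$. So step 2 is entered from a round with $\mu_j<\ell/4$ with probability at most $2(e/4)^\ell$. By a Chernoff bound, the loop continues past the first round with $\mu_j>4\ell$ with probability at most $e^{-\ell}$. Call step 1 *good* if neither event occurs. This has probability at least $1-3(e/4)^\ell$, and it implies

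$$\text{(a) }\ \sigma\nu(\sigma)\ge f/64\ \text{ if step 2 is reached},\qquad\text{(b) }\ \tfrac\sigma2\,\nu(\tfrac\sigma2)\le f/4 .$$

For (b), either the loop passed a round with $s_j\ge\sigma/2$, or $\sigma\le\lambda/16$. In the latter case use $p\,\nu(\sigma/2)\le1$. By (b) and (4), $r_x(f)\ge\sigma/2$, so $\sigma\le2\bar r$.

*The mean.* Condition on a good step 1 and put $\delta=\delta(x,S)$. If $\delta<\sigma/4$, then at least half of $S$ has squared distance at most $\sigma/2$ from $x$. Together with (b), this shows that

$$\delta\ge\sigma/4\quad\text{or}\quad f/|S|\ge\sigma. \tag{10}$$

If step 1 returned $W=T=\sigma$, then (10) gives $\bar r\le W\le f/|S|+4\delta$.

Suppose that step 2 is reached, and let $B=\{y:\mathrm d(x,y)^2\le\sigma\}$. With no limit on the number of draws, $W$ would have mean

$$w=f/|B|+\delta(x,B).$$

By (3) and (a), $r_x(f)\le w\le65\sigma$. By (a), all the permitted draws fail with some probability $\theta\le e^{-\ell}$. The waiting time is memoryless, so the actual mean is $(1-\theta)w$.

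We claim that $w\le f/|S|+260\delta$. This is clear if $\delta\ge\sigma/4$ or $f/|S|\ge65\sigma$. Otherwise (10) gives $\sigma\le f/|S|<65\sigma$. The set $S'=S\cap B$ satisfies $|S'|\ge(1-\delta/\sigma)|S|$ and $\delta(x,S')\le\delta$. Therefore

$$\frac f{|S'|}+\delta(x,S')\le\frac f{|S|}\Big(1+\frac{4\delta}{3\sigma}\Big)+\delta\le\frac f{|S|}+88\,\delta .$$

The left side is at least $\sigma$. The value $w$ is a weighted average of the left side and the squared distances to points of $B\setminus S'$, which are at most $\sigma$. So $w$ is at most the left side, which proves the claim.

Finally, choose $\ell$ with $195\,\ell\,(e/4)^\ell\le\eta$. The bad event and the factor $1-\theta$ then change the bounds on the mean by at most $\eta T$. The expected number of draws follows from $\sigma\le2\bar r$ on the good event and $\sigma\le T$ otherwise. $\square$

Let $W_x$ be the output for probe $x$ with cap $T_x$, and let $G(f)=\sum_x\mathbb E[W_x]$. Apply Lemma 3 with $S$ the optimal cluster of $x$ and use (1). For every $k$,

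$$\sum_x\min(r_x(f),T_x)-\eta\sum_xT_x\;\le\;G(f)\;\le\;fk+1040\,\mathrm{OPT}_k+\eta\sum_xT_x. \tag{11}$$

*Proof of Theorem 3.* Condition on $c_1$. Use $T_x=\Phi q(x)/2$, $p=q(x)/4$ and $\eta=\epsilon$.

*Draws.* If $\mathrm d(x,y)^2\le T_x$, then $\mathrm d(x,c_1)^2\le2\,\mathrm d(y,c_1)^2+2T_x$. Hence $q(x)\le2q(y)+q(x)/2$, that is, $q(y)\ge q(x)/4$. A draw samples $y$ from $q$ and, if $\mathrm d(x,y)^2\le T_x$, returns it with probability $q(x)/(4q(y))$.

*Prices.* Let $H(f)=\sum_x\min(r_x(f),T_x)-fk$. This function is concave, $H(0)=0$, and $H(f)\le\Phi/2-fk$. So it has a maximizer $f^*\le\Phi/k$. For $f\le4\Phi$, concavity of $r_x$ and Lemma 2 give $\min(r_x(f/24),T_x)\ge r_x(f)/24$. Hence $H(f^*)\ge V_k/24$.

Choose $J$ with $\epsilon\le2^{-J}<2\epsilon$, and let $f_j=2^{-j}\Phi/k$ for $0\le j\le J$. If $f^*\ge f_J$, then some $f_j$ lies in $[f^*/2,f^*]$, and $H(f_j)\ge H(f^*)/2$ by concavity. Otherwise $H(f_J)\ge H(f^*)-2\epsilon\Phi$, since the radii are nondecreasing.

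Put $h_j=G(f_j)-f_jk$ and $h=\max(0,h_0,\dots,h_J)$. By (11),

$$V_k/48-3\epsilon\Phi\le h\le1040\,\mathrm{OPT}_k+\epsilon\Phi. \tag{12}$$

*Sampling.* For $x$ sampled from $q$, the variable $W_x/q(x)$ at price $f_j$ has mean $G(f_j)$ and lies in $[0,33\ell\Phi]$. Let $\hat G_j$ be the average of $M_j=\lceil330(J+1)\ell\,2^{-j}/\epsilon^2\rceil$ independent copies. Its variance is at most $33\ell\Phi G(f_j)/M_j$. By Chebyshev's inequality and a union bound, with probability at least $9/10$ all $j$ satisfy

$$|\hat G_j-G(f_j)|\le\epsilon\Phi\sqrt{\frac{G(f_j)}{f_jk}}\le\epsilon\Phi\Big(1+\frac{h_j^+}{2f_jk}\Big)\le\epsilon\Phi+\frac{h_j^+}2 .$$

The last step uses $f_jk\ge\epsilon\Phi$. The output $v=\max(0,\max_j(\hat G_j-f_jk))$ then lies between $h/2-\epsilon\Phi$ and $3h/2+\epsilon\Phi$.

With probability at least $9/10$ we also have $\Phi\le40\operatorname{Var}$. Now (12) and Theorem 1 give (5), after dividing $\epsilon$ by a constant.

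At price $f_j$ we have $T_x/\lambda=2^{j+1}k$. The total number of draws is thus $\sum_jM_j\cdot\mathcal O(\ell\,2^jk)=\mathcal O((J+1)^2\ell^2k/\epsilon^2)$. $\square$

*Proof of Theorem 4.* Let $\gamma=\epsilon/8$. Use uniform draws, so that $p=1/n$, and set $T_x=f$ and $\eta=\gamma/n$. Since $r_x(f)\le f\le R(f)$, inequality (11) gives

$$(1-\gamma)R(f)\le G(f)\le(1+\gamma)fk+1040\,\mathrm{OPT}_k. \tag{13}$$

We use the stopping rule of Dagum et al. (2000). Given i.i.d. variables in $[0,1]$ with mean $\mu>0$, it estimates $\mu$ within a factor $1\pm\gamma$ with probability $1-\zeta$, from an expected $\mathcal O(\gamma^{-2}\mu^{-1}\log\frac1\zeta)$ samples.

Let $P$ be the set of powers of two in $[1,n\Delta^2]$. For each $f\in P$, apply the rule to $W_x/(65\ell f)$ with $x$ uniform and $\zeta=1/(4|P|)$. Here $\mu=G(f)/(65\ell nf)$. With probability at least $3/4$, we obtain estimates $\hat G(f)$ within a factor $1\pm\gamma$ of $G(f)$ for all $f\in P$.

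By Lemma 3, one sample takes $\mathcal O(\ell R(f)/f)$ draws in expectation. By Wald's identity and (13), one price takes $\mathcal O(n\ell^2\gamma^{-2}\log\frac1\zeta)$ draws in expectation. Summing over $P$ gives the stated complexity.

Output $v_k=\max\big(0,\max_{f\in P}(\hat G(f)-(1+\frac\epsilon2)fk)\big)$. Since $(1+\gamma)^2\le1+\epsilon/2$, inequality (13) gives $v_k\le1040(1+\gamma)\mathrm{OPT}_k$.

For the lower bound, let $k'=\lceil(1+\epsilon)k\rceil\ge2$. We may assume $\mathrm{OPT}_{k'}>0$, so that $k'<n$ and $V_{k'}>0$. Since $(1-\gamma)^2(1+\epsilon)\ge1+\epsilon/2$,

$$v_k\ge(1-\gamma)^2\max_{f\in P}\big(R(f)-fk'\big).$$

Nonzero distances are at least $1$, so (4) shows that $R$ is linear on $[0,1]$. Also $R(f)\le f+n\Delta^2$. Thus $R(f)-fk'$ has a maximizer in $[1,n\Delta^2]$, and by concavity its maximum over $P$ is at least $V_{k'}/2$. Theorem 1 completes the proof. $\square$

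## D Proof of Theorem 5

**Instances.** Let $N=2k/3$. We describe the case $n=2N$. For larger $n$, repeat every point equally often, which scales all costs and gives the algorithm no further information.

All points are vertices of a regular simplex with side length one. The points $w_1,\dots,w_N$ are distinct. Choose a uniformly random permutation $\pi$ of $\{1,\dots,N\}$ and independent bits $b_1,\dots,b_N$. The point $u_i$ equals $w_{\pi(i)}$ if $b_i=1$, and it has a vertex of its own otherwise.

There are $D=2N-\sum_ib_i$ distinct locations, and $\operatorname{Var}\le N$. If $D\le k$, then $\mathrm{OPT}_k=0$. A cluster containing $j$ distinct locations costs at least $(j-1)/2$, so in general $\mathrm{OPT}_k\ge(D-k)/2$.

Only queries of the form $(u_i,w_{i'})$ are informative, and we assume that none is repeated. We strengthen the answers. A query reveals whether $\pi(i)=i'$, which we call a *hit*, and a hit also reveals $b_i$.

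**Lemma 4.** *Let $1\le j\le N/2$. An algorithm with $Q\le jN/200$ queries obtains at least $j$ hits with probability at most $0.03$.*

*Proof.* Fix the bits and the randomness of the algorithm. The positions of the first $j$ hits in the query sequence determine the execution up to the last of them. They therefore determine $j$ values of $\pi$. The probability is at most $\binom Qj\frac{(N-j)!}{N!}\le\big(\frac{2eQ}{jN}\big)^j\le0.03$. $\square$

In both parts, suppose that an algorithm makes at most $jN/20000$ queries in expectation, for a $j$ chosen below. Stop it after $jN/200$ queries. This affects it with probability at most $0.01$.

*Proof of (i).* Let $\gamma=10K\epsilon$. The assumptions give $\gamma\le1/30$ and $\gamma^2N\ge100$. Let the bits have mean $\frac12+\gamma$ or $\frac12-\gamma$. By Chebyshev's inequality, with probability at least $0.99$ we have $D\le k$ in the first case and $D\ge k+\gamma N/2$ in the second.

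An estimate satisfying (5) is then at most $\epsilon N$ in the first case and at least $\gamma N/(4K)-\epsilon N=1.5\,\epsilon N$ in the second. An estimate satisfying (6) is zero in the first case. It is positive in the second, because $\gamma N/2>\epsilon k+1$. So the stopped algorithm distinguishes the two cases with advantage at least $0.46$.

Take $j=\lfloor1/(800\gamma^2)\rfloor$, which lies in $[1,N/2]$. Given $j$ coin flips of unknown bias $\frac12\pm\gamma$, we can simulate the algorithm by sampling $\pi$ and spending one flip per hit. By Lemma 4, this distinguishes the two biases with advantage at least $0.4$.

However, the Kullback–Leibler divergence between the two laws of one flip is at most $16\gamma^2$. By Pinsker's inequality, the advantage is at most $\gamma\sqrt{8j}\le0.1$. This contradiction shows that $\Omega(jN)=\Omega(k/(K\epsilon)^2)$ queries are needed. $\square$

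*Proof of (ii).* We may assume that $k$ is large. Let the bits have mean $0.6$, so that $\mathrm{OPT}_k=0$ with probability $1-o(1)$. Take $j=\lfloor N/8\rfloor$.

The output omits at least $N/2$ points. These meet at least $N/4$ of the pairs $\{u_i,w_{\pi(i)}\}$. By Lemma 4, with probability at least $0.97$, at least $N/8$ of these pairs were not hit.

Given $\pi$ and the execution, the bits of those pairs are independent, and each is zero with probability $0.4$. A zero bit leaves an omitted point alone at its vertex, at cost one. So with probability at least $0.96-o(1)$, the cost of the original algorithm is at least $N/25>\operatorname{Var}/30$ while $\mathrm{OPT}_k=0$. This contradicts its guarantee, and hence $\Omega(jN)=\Omega(k^2)$ queries are needed. $\square$
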